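# Fisher consistency versus robustness of ball covariance and other bounded criteria for sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball covariance has been proposed for robust sufficient dimension reduction because its kernel is bounded and scale free. We ask whether any dependence measure of this kind is maximized by the central subspace. We consider all expectations of bounded kernels of finite order that vanish under independence, and require Fisher consistency whenever the irrelevant predictors are independent of the relevant ones. On laws whose predictors have conditional densities given the response, we prove that every such criterion tends to zero as the index shrinks. Hence a scale invariant criterion vanishes on all these laws, and any other can be misled by an arbitrarily small contamination under the usual covariance constraint. For a single index, standardization by the median and the median absolute deviation does not help: the criterion must then vanish on all such laws with a normal or Student index. For ball covariance itself, we give monotone binary regressions with normal predictors in which the estimated direction is asymptotically almost orthogonal to the true one. For a single index, the obstruction disappears if the kernel may be logarithmic, or if the average over balls is replaced by a supremum.

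**Keywords:** Ball covariance; Central subspace; Fisher consistency; Robustness; U-statistic

## 1. Introduction

Sufficient dimension reduction seeks a few linear combinations of the predictors that carry all the information about a response (Cook, 1998). One approach maximizes a measure of dependence between these combinations and the response. Sheng and Yin (2013, 2016) used distance covariance, and Zhang and Yin (2015) used the Hilbert–Schmidt independence criterion (HSIC). The approach is justified by a simple argument. If the irrelevant predictors are independent of the relevant ones, a wrong direction adds independent noise to the index, and noise should reduce dependence.

Robustness has motivated other choices of the measure. Huang et al. (2024) used $\alpha$-distance covariance with small $\alpha$. Leyder et al. (2024) showed that this measure still has breakdown value zero, and proposed a bounded transformation of robustly standardized data. Zhang and Chen (2019) proposed BCov-SDR, which maximizes the ball covariance of Pan et al. (2019). Its sample version only counts points in balls, so its kernel is bounded and needs no bandwidth. Their proof of validity rests on the assertion, in their Lemma 1, that independent noise cannot increase ball covariance. This raises a question that, to our knowledge, has not been asked: *can a statistic of this type, of any order and with any weights, have that property?*

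Some incompatibilities between properties of dependence measures are known. Móri and Székely (2019) showed that continuity conflicts with strong invariance requirements. The closest result to ours is due to Kong (2026), who proved that a polynomial dependence measure on finite alphabets is zero if it satisfies the data processing inequality for all channels that may change the alphabet. That proof uses channels that split and merge states. Dimension reduction supplies only rescaling and additive noise, and the inequality for additive noise is much weaker. For example, HSIC with a fixed Gaussian kernel is a bounded polynomial measure that satisfies it.

In this paper, we answer the question for all bounded kernels, on laws with conditional densities. We show that a Fisher consistent criterion necessarily has a bandwidth, in the sense that it cannot see dependence at small scales. This rules out ball covariance and all its bounded scale invariant modifications. For the remaining bounded criteria, outliers can inflate the covariance matrix and push the signal below the bandwidth. For a single index, we show that replacing the variance by a quantile-based scale destroys Fisher consistency again.

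Section 2 states these results. Section 3 gives an explicit counterexample for BCov-SDR and two criteria that escape the obstruction. Section 4 concludes, and the Appendix contains the proofs.

## 2. Method

### 2.1. Bounded criteria

Let $U\in\mathbb R^d$ be an index and let $Y$ take values in a measurable space. A *bounded criterion* is a functional

$$D(U,Y)=\mathrm E\,h\{(U_1,Y_1),\dots,(U_m,Y_m)\} \tag{2.1}$$

that vanishes whenever $U$ and $Y$ are independent. Here the pairs are independent copies of $(U,Y)$, the order $m$ is arbitrary, and $h$ is bounded and measurable. Without loss of generality, $h$ is symmetric and $|h|\le1$. We call $D$ *scale invariant* if $D(sU,Y)=D(U,Y)$ for all $s>0$.

Let $\theta$ be the law of $(U,Y)$, with marginals $\mu$ and $\nu$. Write $\bar B(a,b)$ for the closed ball with center $a$ that passes through $b$. The squared ball covariance

$$\mathrm{BCov}^2(U,Y)=\mathrm E\big[(\theta-\mu\otimes\nu)\{\bar B(U_1,U_2)\times\bar B(Y_1,Y_2)\}\big]^2$$

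is a scale invariant bounded criterion of order six. Squared projection covariance (Zhu et al., 2017) is also scale invariant and bounded. For scalar variables, so are the measures of Hoeffding (1948), Blum et al. (1961) and Bergsma and Dassios (2014). HSIC with fixed bounded kernels is a bounded criterion, but is in general not scale invariant.

A pair $(X,Y)$ is *regular* if its law is absolutely continuous with respect to the product of Lebesgue measure and the law of $Y$. This holds if the pair has a joint density, or if $X$ has a density and $Y$ is discrete.

### 2.2. Sufficient dimension reduction

For $X\in\mathbb R^p$, the central subspace is the smallest subspace $\operatorname{span}(\mathbf B)$ such that $Y\perp\!\!\!\perp X\mid\mathbf B^{\mathrm T}X$. Its dimension $d$ is assumed known. The population problem is

$$\text{maximize } D(\beta^{\mathrm T}X,Y)\quad\text{subject to}\quad\beta^{\mathrm T}\Sigma_X\beta=I_d. \tag{2.2}$$

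Let $\mathcal M$ be the class of regular pairs $(X,Y)$, with any $p$, that satisfy the following conditions.

- $X$ has mean zero, covariance $I_p$ and an almost everywhere positive density.
- The central subspace has dimension $d$.
- The projections of $X$ on the central subspace and on its orthogonal complement are independent.

The last requirement is Condition (2) of Zhang and Chen (2019). We do not impose their Condition (1), which concerns the criterion and is vacuous for $d=1$.

We call $D$ *Fisher consistent* if, throughout $\mathcal M$, every orthonormal basis of the central subspace solves (2.2). For an orthogonally invariant criterion, this only asks that the central subspace be one of the maximizers.

### 2.3. Criteria under the covariance constraint

**Theorem 1.** *Let $D$ be a Fisher consistent bounded criterion. For every regular pair $(X,Y)$ with $p\ge d$,*

$$\lim_{s\downarrow0}\ \sup\big\{|D(A^{\mathrm T}X,Y)|:\ A\in\mathbb R^{p\times d},\ \operatorname{rank}A=d,\ \|A\|\le s\big\}=0.$$

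No continuity or translation invariance of the kernel is assumed. Taking $p=d$ and $A=sI_d$ answers the question of the Introduction.

**Corollary 1.** *A bounded criterion that is scale invariant and Fisher consistent vanishes at every regular pair.*

Thus none of the scale invariant measures listed in Section 2.1 is Fisher consistent. For ball covariance this holds for every $d$, and it cannot be repaired by bounded scale invariant weights. A criterion that does depend on the scale has a different defect.

**Corollary 2.** *Let $D$ be a Fisher consistent bounded criterion. Let $(X,Y)\sim P$ be regular, with $\mathrm EX=0$ and $\Sigma_X=I_p$. Let $\beta_0$ be any orthonormal $p\times d$ matrix with $D(\beta_0^{\mathrm T}X,Y)>0$. For all sufficiently small $\delta>0$ and every $\eta>0$, there is a law $G$ such that, under $(1-\delta)P+\delta G$, the span of every solution of (2.2) contains a unit vector within distance $\eta$ of $\operatorname{span}(\beta_0)$.*

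For $d=1$, an arbitrarily small fraction of outliers can therefore move the solution arbitrarily close to any direction at which the criterion is positive.

### 2.4. Robustly standardized criteria

Corollary 2 exploits the covariance matrix, so it is natural to standardize the index robustly. Let $d=1$, and let $\mathcal G$ be the set of laws on $\mathbb R$ with almost everywhere positive densities. For location and scale functionals $T$ and $S>0$ on $\mathcal G$, put

$$D^*(U,Y)=D\big(\{U-T(U)\}/S(U),\,Y\big).$$

Fisher consistency of $D^*$ is defined as before. Write $\|\cdot\|$ for the total variation norm of a measure. We need two conditions.

**(S1)** $T(aU+b)=aT(U)+b$ and $S(aU+b)=aS(U)$ for $a>0$. Both functionals are continuous on $\mathcal G$ in total variation.

**(S2)** For each $\mu\in\mathcal G$ and all sufficiently small $\varepsilon>0$, there are numbers $T_\varepsilon$ and $S_\varepsilon>0$ with the following property. If $P_j\in\mathcal G$ and $\|P_j-(1-\varepsilon)\mu-\varepsilon N_j\|\to0$, where the laws $N_j$ escape to $-\infty$, then $(T,S)(P_j)\to(T_\varepsilon,S_\varepsilon)$.

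Condition (S2) says that remote outliers matter only through their proportion. Both conditions hold for the median together with the median absolute deviation or the interquartile range. Indeed, the distribution functions in (S2) converge to the continuous, strictly increasing function $\varepsilon+(1-\varepsilon)F_\mu$.

**Theorem 2.** *Let $d=1$, let $D$ be a bounded criterion, and assume (S1) and (S2). If $D^*$ is Fisher consistent, then $D^*(U,Y)=0$ for every regular pair such that the law of $U$ lies in $\mathcal G$ and has a nowhere vanishing characteristic function.*

In particular, a criterion $D^*$ that detects even one regular dependence on a normal or Student index is not Fisher consistent. This covers HSIC with a bandwidth proportional to the median absolute deviation of the index and a fixed bounded kernel for the response. It also covers distance covariance after the transformation of Leyder et al. (2024), when the response is transformed by a fixed bounded injective map.

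**Remark 1** (*On the proofs*). Near independence, the criterion has a leading term that is a bounded multilinear form. Ramsey's theorem produces a signal, spread over many scales, that this form nearly ignores. This use of Ramsey's theorem goes back to the spreading models of Brunel and Sucheston (1974). Noise can turn copies of that signal into an arbitrary signal, but it also creates unwanted copies, because all observations receive noise from the same law. We remove these with the classical identity showing that a ring is integral over its invariants under a finite group.

## 3. Examples

### 3.1. Ball covariance with normal predictors

Corollary 1 does not exhibit a regression in which BCov-SDR fails. Here is one. Let $p\ge2$, $X\sim N(0,I_p)$ and $Y\in\{-1,1\}$, with

$$P(Y=1\mid X)=\tfrac12+\tfrac12\operatorname{sign}(X_1)\,I(|X_1|>L). \tag{3.1}$$

The central subspace is spanned by the first coordinate vector, and the link is monotone.

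**Theorem 3.** *There are absolute constants $C_0$ and $L_0$ such that, in model (3.1) with $L\ge L_0$, every unit vector $\beta$ maximizing $\mathrm{BCov}(\beta^{\mathrm T}X,Y)$ satisfies $|\beta_1|\le C_0/L$. Any sequence of global maximizers $\hat\beta$ of the empirical ball covariance satisfies $\limsup|\hat\beta_1|/|\hat\beta|\le C_0/L$ almost surely. Moreover, for unit vectors $\beta$ with $\beta_1=1/L$,*

$$\mathrm{BCov}(X_1,Y)\big/\mathrm{BCov}(\beta^{\mathrm T}X,Y)\to0\qquad(L\to\infty).$$

Both conditions of Zhang and Chen (2019) hold in this model, so their Lemma 1 and Theorem 1 are false as stated. The signal lies in the tails, where a random ball rarely separates it. Mixing $X_1$ with irrelevant predictors moves the signal toward the center, where the balls detect it.

### 3.2. Two criteria outside the class

Let $U$ and $Y$ be scalar and put $\sigma=\theta-\mu\otimes\nu$. Define

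$$D_{\sup}(U,Y)=\sup_{I,I'}|\sigma(I\times I')|,\qquad D_{\log}(U,Y)=\int_0^\infty E_t\,\frac{dt}{2t}\in[0,\infty],$$

where $I,I'$ are closed intervals and $E_t=\iint e^{-t(u-u')^2-(y-y')^2}\,d\sigma\,d\sigma$. The first is a Kolmogorov–Smirnov type version of ball covariance. The second is a dependence version of the logarithmic energy of Aslan and Zech (2005).

**Proposition 1.** *Both criteria are scale invariant, Fisher consistent for $d=1$, and positive under dependence. A contamination of mass $\delta$ changes $D_{\sup}$ by at most $6\delta$. If $U$ has a bounded density and finite variance, then*

$$D_{\log}(U,Y)=-\iint\log|u-u'|\,e^{-(y-y')^2}\,d\sigma\,d\sigma,$$

*which has the form (2.1) with $m=4$ and an unbounded kernel.*

Hence neither the boundedness of the kernel nor the form (2.1) can be dropped from Corollary 1.

## 4. Conclusion

Boundedness and scale invariance make ball covariance attractive, but no criterion of the form (2.1) with both properties is Fisher consistent over $\mathcal M$, unless it vanishes on regular pairs. Introducing a bandwidth leads to breakdown under the covariance constraint. For a single index, tying the bandwidth to a quantile-based scale leads back to inconsistency. These are worst-case statements, and they do not contradict good performance in particular models.

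Three questions remain open.

1. We do not know whether a bounded criterion that is nonzero on regular pairs can be Fisher consistent under the covariance constraint. Corollary 2 shows only that it could not be robust.
2. Theorem 2 does not cover several indices, or scales based on pairwise distances, which need not satisfy (S2).
3. We do not know whether logarithmic growth is the slowest that a nonzero, scale invariant, Fisher consistent kernel can have.

## Appendix

We identify integrable functions with signed measures, and write $L^1_0$ for those with integral zero. Let $B_\varepsilon$ be the closed ball of radius $\varepsilon$ about the origin. Let $\tau_x$ denote translation by $x$, and let $\varphi^{(s)}$ be the image of $\varphi$ under $u\mapsto su$. These operations and convolution act on the index only. Put $H(P_1,\dots,P_m)=\int h\,dP_1\cdots dP_m$. Then $|H|\le\prod\|P_i\|$, and $D$ is $m$-Lipschitz in total variation.

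**Reduction to a finite response.** Take a finite partition of the response space and probability measures $\nu_1,\dots,\nu_J$ on its cells. Drawing $Y$ from $\nu_j$ when the label is $j$ turns $D$ into a bounded criterion for labels. This criterion inherits Fisher consistency, with or without standardization, because the drawing does not change the central subspace.

Every regular law is a total variation limit of laws obtained in this way, with the same marginals. To see this, average its density over the cells of a sufficiently fine partition. In Theorem 1 we may also truncate $X$ first. It therefore suffices to prove Theorems 1 and 2 when $Y\in\{1,\dots,J\}$, $J\ge2$, has a fixed law $\nu$ with positive masses. In Theorem 1 we may assume that $X$ is bounded.

Let $\mathcal E$ be the space of measures $\sigma=\sum_j\sigma_j\otimes\delta_j$, with $\sigma_j\in L^1$, whose two marginals vanish. With $g_j=\delta_j-\nu$, we have $\sigma=\sum_j\sigma_j\otimes g_j$ and $\sigma_j\in L^1_0$. Define $Q_k(\mu;\sigma)$ by evaluating $H$ at $k$ copies of $\sigma$ and $m-k$ copies of $\mu\otimes\nu$. Since $D$ vanishes under independence,

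$$D(\mu\otimes\nu+t\sigma)=\sum_{k=1}^m\binom mk t^kQ_k(\mu;\sigma). \tag{A.1}$$

For given $k$ and labels $j_1,\dots,j_k$, write

$$\Lambda(\varphi_1,\dots,\varphi_m)=H(\varphi_1\otimes g_{j_1},\dots,\varphi_k\otimes g_{j_k},\varphi_{k+1}\otimes\nu,\dots,\varphi_m\otimes\nu).$$

This form has norm at most $2^k$. Throughout, $n=m!$. Constants $C$ depend only on $m$, $d$ and $\nu$, unless stated otherwise.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_m$ be finite signed measures on $\mathbb R^d$. Let $\mathcal Z$ consist of the nonempty sums of at most $m$ terms, each a convolution product of between $1$ and $n$ of the $\zeta_i$, with repetitions allowed. For every $m$-linear form $\Psi$,*

$$|\Psi(\zeta_1^n,\dots,\zeta_m^n)|\le C\sum_{r=0}^{n-1}\max_{\xi\in\mathcal Z}|\Psi(\zeta_1^r*\xi,\dots,\zeta_m^r*\xi)|,$$

*where powers are convolution powers.*

**Proof.** Work in the $m$-fold tensor power of the commutative convolution algebra. For a permutation $\pi$, put $t_\pi=\zeta_{\pi(1)}\otimes\cdots\otimes\zeta_{\pi(m)}$, and let $t=t_{\mathrm{id}}$. The product $\prod_\pi(t-t_\pi)$ has a zero factor. Hence

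$$t^n=\sum_{r=0}^{n-1}(-1)^{n-r+1}t^re_{n-r},$$

where $e_l$ is the $l$th elementary symmetric polynomial in the $t_\pi$.

Permuting the tensor factors permutes the $t_\pi$, so $e_l$ equals its own symmetrization. It is a sum of $\binom nl$ elementary tensors whose factors are products of $l$ of the $\zeta_i$. The symmetrization of $\xi_1\otimes\cdots\otimes\xi_m$ is

$$\frac1{m!}\sum_{\emptyset\ne I\subset\{1,\dots,m\}}(-1)^{m-|I|}\Big(\sum_{i\in I}\xi_i\Big)^{\otimes m}.$$

Applying $\Psi$ gives the result. □

**Lemma 2.** *Let $k\ge1$ and $\gamma,\varepsilon>0$. Let $\mathcal W$ be a family of $k$-tuples $\varphi$ of functions in the unit ball of $L^1_0$. Suppose that it contains tuples supported in arbitrarily small balls about the origin. Then there is a finite subfamily $\mathcal W_0$, supported in $B_\varepsilon$, with the following property. For every symmetric $k$-linear form $\Gamma$ on $L^1$ of norm at most one, there are $\varphi\in\mathcal W_0$ and $\psi\in L^1_0$, supported in $B_\varepsilon$ with $\|\psi\|\le2$, such that*

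$$|\Gamma(\psi,\dots,\psi)|\le\gamma,\qquad\|\varphi_i*\psi-\varphi_i\|\le\gamma\quad(i\le k).$$

**Proof.** Choose $l\ge\max(k,2^kk^2/\gamma)$, and split $[-1,1]$ into finitely many intervals of length at most $\gamma/2^{k+1}$. By the theorem of Ramsey (1930), there is an $R$ such that every coloring of the $k$-subsets of $\{1,\dots,R\}$ by these intervals is constant on the $k$-subsets of some set of size $2l$.

Alternately choose probability densities $\rho_a$ and tuples $\varphi^a\in\mathcal W$, for $a=1,\dots,R$, all supported in $B_\varepsilon$, such that for all $i$

$$\|\varphi_i^a*\rho_b\|\le\gamma/2\quad(b\le a),\qquad\|\varphi_i^a*\rho_b-\varphi_i^a\|\le\gamma/2\quad(b>a).$$

This is possible because translation is continuous in $L^1$. The first bound holds when $\varphi^a$ has sufficiently small support, since its entries integrate to zero. The second holds when $\rho_b$ has sufficiently small support. Let $\mathcal W_0=\{\varphi^a\}$.

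Given $\Gamma$, color $\{b_1,\dots,b_k\}$ by the interval containing $\Gamma(\rho_{b_1},\dots,\rho_{b_k})$, and take a homogeneous set of size $2l$. Let $\psi$ be the average of $\rho_b$ over its last $l$ indices minus the average over its first $l$ indices. If $a$ is its $l$th index, then $\varphi^a$ satisfies the second required bound.

The coefficients of $\psi$ sum to zero. In the expansion of $\Gamma(\psi,\dots,\psi)$, we may therefore subtract a fixed point of the common interval from every value of $\Gamma$. Terms with distinct indices then contribute at most $\gamma/2$. The other terms contribute at most $2\cdot2^k\binom k2/(2l)\le\gamma/2$. □

**Lemma 3.** *Let $D$ be Fisher consistent and $\varepsilon\le1/5$. Let $(U,Y)$ be regular, let $N$ be independent of it, and suppose that $|U|,|N|\le\varepsilon$. Then*

$$-C\varepsilon\le D(U+N,Y)\le D(2U,Y)+C\varepsilon.$$

**Proof.** By continuity of translation in $L^1$, we may assume that $N$ has a density.

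If $|V|\le2\varepsilon$, there is a nondegenerate normal law $G_V$ such that $(1-\varepsilon)\mathcal L(V)+\varepsilon G_V$ has mean zero and covariance $I_d$. Indeed, the required mean has norm at most $2$. The required second moment matrix is at least $\varepsilon^{-1}(1-4\varepsilon^2)I_d$, which exceeds $4I_d$.

With probability $1-\varepsilon$, let $(Z,Y')$ be a copy of $(2U,Y)$. Otherwise draw $Z$ from $G_{2U}$, and let $Y'=1$ with probability $e^{-|Z|^2}$ and $Y'=2$ with the remaining probability. Independently, draw $W$ from the above mixture for $V=2N/\sqrt3$.

Put $X=(Z,W)$. The function $P(Y'=1\mid X)$ equals $e^{-|Z|^2}$ for $|Z|>2\varepsilon$, so it is not invariant under any translation that moves $Z$. The central subspace is therefore $\mathbb R^d\times\{0\}$, and $(X,Y')\in\mathcal M$. Fisher consistency gives

$$D\big(Z/2+\sqrt3\,W/2,\,Y'\big)\le D(Z,Y').$$

The Lipschitz property yields the upper bound. For the lower bound, make the same construction with $U+N$ in place of $2U$, and use $D(Z,Y')\ge D(W,Y')=0$. □

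**Proof of Theorem 1.** Let $a_k(\varepsilon)$ be the supremum of $|Q_k(\mu;\sigma)|$ over probability densities $\mu$ and measures $\sigma\in\mathcal E$ with $\|\sigma\|\le1$, both supported in $B_\varepsilon$. By (A.1), it suffices to show that $a_k(\varepsilon)\to0$ for every $k$. Suppose otherwise, and let $k$ be the least exception.

Expand $\sigma=\sum\sigma_j\otimes g_j$ and pass to a subsequence. We obtain fixed labels $j_1,\dots,j_k$ and $c>0$ with the following property. In every ball about the origin there are $\varphi_1,\dots,\varphi_k\in L^1_0$ of norm at most one, and a probability density $\varphi_{k+1}=\dots=\varphi_m$, such that

$$|\Lambda(\varphi_1,\dots,\varphi_m)|\ge c. \tag{A.2}$$

*Step 1: the leading term is almost monotone.* Let $\mu$ and $\sigma$ be as in the definition of $a_k(\varepsilon)$, and let $N$ be a probability measure on $B_\varepsilon$. Put $b=1/\min_j\nu(\{j\})$ and

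$$\mu_t=(1-bt\|\sigma\|)\mu+bt\sum_j|\sigma_j|.$$

For $0<t\le1/b$, the measure $\mu_t\otimes\nu+t\sigma$ is a probability law. Apply Lemma 3 to it, expand by (A.1), and divide by $\binom mkt^k$. This gives

$$-\eta\le Q_k(\mu*N;\sigma*N)\le Q_k(\mu^{(2)};\sigma^{(2)})+\eta,$$

where

$$\eta=Ct+Ct^{-k}\Big\{\varepsilon+\sum_{l<k}a_l(2\varepsilon)\Big\}.$$

By minimality of $k$, we can let $t\to0$ so slowly that $\eta=\eta(\varepsilon)\to0$. By homogeneity,

$$|Q_k(\mu*N;\sigma*N)|\le Q_k(\mu^{(2)};\sigma^{(2)})+C\eta(\varepsilon) \tag{A.3}$$

for all nonnegative $\mu\in L^1$ of mass at most $m$ and all $\sigma\in\mathcal E$ with $\|\sigma\|\le4m$, provided that $\mu$, $\sigma$ and $N$ are supported in $B_\varepsilon$.

*Step 2: polarization.* Fix small $\varepsilon,\gamma>0$, and write $\eta'=\eta((n+2)\varepsilon)$. Apply Lemma 2 to the tuples $(\varphi_1,\dots,\varphi_k)$ arising from (A.2) in $B_\varepsilon$. For each member of $\mathcal W_0$, fix accompanying functions $\varphi_{k+1},\dots,\varphi_m$. Since $\mathcal W_0$ is finite, there is a probability density $\kappa$ on $B_\varepsilon$ with $\|\varphi_i*\kappa-\varphi_i\|\le\gamma$ for all of these functions with $i>k$.

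Let $\psi\in L^1_0$ be supported in $B_\varepsilon$, with $\|\psi\|\le2$. Write $\psi_i=\psi$ for $i\le k$ and $\psi_i=\kappa$ for $i>k$. For $z\in B_{(n+1)\varepsilon}^m$ and $\alpha\in\{0,1\}^m$, set

$$\sigma_\alpha=\sum_{i\le k}\alpha_i\,\tau_{z_i}\psi\otimes g_{j_i},\qquad\mu_\alpha=\sum_{i>k}\alpha_i\,\tau_{z_i}\kappa,$$

$$q(z;\psi)=\sum_\alpha Q_k(\mu_\alpha^{(2)};\sigma_\alpha^{(2)}).$$

The expression $Q_k(\mu_\alpha*N;\sigma_\alpha*N)$ is a homogeneous polynomial of degree $m$ in $\alpha$. Its alternating sum over $\{0,1\}^m$ extracts the coefficient of $\alpha_1\cdots\alpha_m$, which is $k!(m-k)!$ times the value of $\Lambda$ in (A.4) below. Hence (A.3) gives

$$|\Lambda(\tau_{z_1}\psi_1*N,\dots,\tau_{z_m}\psi_m*N)|\le q(z;\psi)+C\eta' \tag{A.4}$$

for every probability measure $N$ on $B_{n\varepsilon}$. In particular, the right side is nonnegative.

*Step 3: removing the noise.* For $x,v\in B_\varepsilon^m$, apply Lemma 1 with $\zeta_i=\delta_{-v_i}$ and

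$$\Psi(\xi_1,\dots,\xi_m)=\Lambda(\tau_{x_1+nv_1}\psi_1*\xi_1,\dots,\tau_{x_m+nv_m}\psi_m*\xi_m).$$

Every $\xi\in\mathcal Z$ is a positive measure on $B_{n\varepsilon}$ of mass at most $m$. By (A.4),

$$|\Lambda(\tau_{x_1}\psi_1,\dots,\tau_{x_m}\psi_m)|\le C\sum_{r=1}^n\{q(x+rv;\psi)+C\eta'\}.$$

Now average over $v$, uniformly on $B_\varepsilon^m$. The density of $x+rv$ is at most $(n+1)^{dm}$ times the uniform density on $B_{(n+1)\varepsilon}^m$, and the summands are nonnegative. Let $\bar q(\psi)$ be the average of $q(z;\psi)$ over the latter set. Then

$$\sup_{x\in B_\varepsilon^m}|\Lambda(\tau_{x_1}\psi_1,\dots,\tau_{x_m}\psi_m)|\le C\{|\bar q(\psi)|+\eta'\}. \tag{A.5}$$

*Step 4: the contradiction.* The formula for $\bar q$ defines the diagonal of a symmetric $k$-linear form on $L^1$ of norm at most $C$. Lemma 2 supplies $\psi$ and $\varphi\in\mathcal W_0$ such that $|\bar q(\psi)|\le C\gamma$ and $\|\varphi_i*\psi_i-\varphi_i\|\le\gamma$ for all $i\le m$.

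Integrate the form in (A.5) against $\prod_i\varphi_i(x_i)\,dx$. The result is $\Lambda(\varphi_1*\psi_1,\dots,\varphi_m*\psi_m)$, which differs from $\Lambda(\varphi_1,\dots,\varphi_m)$ by at most $C\gamma$. Thus (A.2) gives $c\le C(\gamma+\eta')$. This is false for small $\gamma$ and $\varepsilon$. □

**Proof of Corollary 2.** Let $\Pi$ be the projection on $\operatorname{span}(\beta_0)^\perp$. Take $G=N(0,I_p+R^2\Pi)\otimes\nu$, where $\nu$ is the law of $Y$. The contaminated covariance matrix is $I_p+\delta R^2\Pi$, so $\beta_0$ remains feasible. The objective changes by at most $2m\delta$ at every $\beta$. Assume that $5m\delta<D(\beta_0^{\mathrm T}X,Y)$.

Suppose that $\beta$ is feasible and that $|\Pi b|\ge\eta$ for all unit vectors $b$ in its span. For every unit vector $a$,

$$1\ge\delta R^2|\Pi\beta a|^2\ge\delta R^2\eta^2|\beta a|^2.$$

Hence $\|\beta\|\le(\eta R\sqrt\delta)^{-1}$. By Theorem 1, the contaminated objective at all such $\beta$ is at most $3m\delta$ when $R$ is large. At $\beta_0$ it exceeds $3m\delta$. □

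**Proof of Theorem 2.** We first show that

$$0\le D^*(U+N,Y)\le D^*(U,Y) \tag{A.6}$$

whenever the laws of $U$ and $N$ lie in $\mathcal G$ and $N$ is independent of $(U,Y)$. If $U$ and $Y$ are independent, both terms vanish. Otherwise, suppose first that the variances are finite. The standardized vector $(U,N)$, with response $Y$, belongs to $\mathcal M$. Since $D^*$ is invariant under increasing affine maps of the index, Fisher consistency gives the upper bound. It also gives $D^*(U,Y)\ge D^*(N,Y)=0$, and the same argument applies to $U+N$. The general case follows by approximation, because (S1) makes $D^*$ continuous in total variation.

Let $\mu$ be the law of the index in the theorem, standardized so that $(T,S)(\mu)=(0,1)$. By (A.1), it suffices to show that every $Q_k(\mu;\cdot)$ vanishes on $\mathcal E$. Suppose that $k$ is the least exception.

Wiener's (1932) theorem states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. Consequently, the functions $f*\mu$, with compactly supported $f\in L^1_0$, are dense in $L^1_0$. We can therefore choose labels and such functions $f_1,\dots,f_k$, of norm at most one, with

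$$c=|\Lambda(f_1*\mu,\dots,f_k*\mu,\mu,\dots,\mu)|>0.$$

Let $\mu_\varepsilon$ be the image of $\mu$ under $u\mapsto(u-T_\varepsilon)/S_\varepsilon$. By (S1), $\mu_\varepsilon\to\mu$ in total variation as $\varepsilon\to0$. Fix $\varepsilon$ so that (S2) applies and

$$2^km(2\varepsilon+\|\mu_\varepsilon-\mu\|)\le c/2. \tag{A.7}$$

From now on, $C$ may depend on $\varepsilon$. Let $\mathcal K$ be the convex set of measures $(1-\varepsilon)\delta_0+\varepsilon N'$, where $N'$ is a probability measure on $(-\infty,-1]$.

*Step 1: the leading term is almost monotone.* We claim that for each $\gamma\in(0,1)$ there is an $s_0>0$ such that, for $0<s\le s_0$, $0<w\le s_0s$, $K\in\mathcal K$ and $\sigma\in\mathcal E$,

$$|Q_k(M;\sigma^{(1/s)}*M)|\le Q_k(\mu;\sigma^{(1/w)})+\gamma\|\sigma\|^k,\qquad M=\mu_\varepsilon*K^{(1/s)}. \tag{A.8}$$

It suffices to consider sequences with $s\to0$, $w/s\to0$ and arbitrary $K\in\mathcal K$. Put

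$$P_\lambda=\mu^{(w/s)}*\mu_\varepsilon^{(\lambda)}*K^{(1/s)}.$$

By (S2) and equivariance, $S(P_\lambda)\to\lambda$ for every fixed $\lambda>0$. By (S1) and the intermediate value theorem, we can eventually choose $\lambda$, tending to one, so that $S(P_\lambda)=1$. Then (S2) gives $b=T(P_\lambda)\to0$. Define a noise law $N$ by

$$N^{(1/s)}=\tau_{-b}\,\mu_\varepsilon^{(\lambda)}*K^{(1/s)}.$$

The law $\mu^{(w)}*N$ has location $0$ and scale $s$. Moreover, both $N^{(1/s)}$ and $(\mu^{(w)}*N)^{(1/s)}$ differ from $M$ by $o(1)$ in total variation.

Suppose that $\sigma$ has a bounded density with respect to $\mu^{(w)}\otimes\nu$. Apply (A.6) to $\mu^{(w)}\otimes\nu+t\sigma$ and $N$, for small $t>0$. The marginal of the index does not depend on $t$, so both sides are polynomials in $t$. The upper polynomial is $O(t^k)$ by minimality of $k$, and hence so is the lower one. Comparing coefficients gives

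$$0\le Q_k\big((\mu^{(w)}*N)^{(1/s)};(\sigma*N)^{(1/s)}\big)\le Q_k(\mu;\sigma^{(1/w)}).$$

Such $\sigma$ are dense in $\mathcal E$, because $\mu$ has a positive density. Thus the inequality holds on all of $\mathcal E$, and (A.8) follows.

*Step 2: polarization.* Apply Lemma 2, with support radius $\gamma$, to the tuples $(f_1^{(s)},\dots,f_k^{(s)})$ with $s\le s_0$. Fix $w\le s_0s$ for all the finitely many scales $s$ in $\mathcal W_0$.

Let $\psi\in L^1_0$ be supported in $B_\gamma$, with $\|\psi\|\le2$. For $z\in\mathbb R^k$ and $\alpha\in\{0,1\}^k$, define $\sigma_\alpha$ as in the proof of Theorem 1, and put

$$q(z;\psi)=\sum_\alpha Q_k(\mu;\sigma_\alpha^{(1/w)})\ge0.$$

This does not depend on $s$. For a scale $s$ in $\mathcal W_0$, define

$$\Lambda_s(\xi_1,\dots,\xi_m)=\Lambda(\mu_\varepsilon*\xi_1^{(1/s)},\dots,\mu_\varepsilon*\xi_m^{(1/s)}).$$

Polarizing (A.8) in $\alpha$ gives, for all $K\in\mathcal K$,

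$$|\Lambda_s(\tau_{z_1}\psi*K,\dots,\tau_{z_k}\psi*K,K,\dots,K)|\le q(z;\psi)+C\gamma. \tag{A.9}$$

*Step 3: removing the noise.* Let $\omega$ be uniform on $[-2,-1]$, and put $K_0=(1-\varepsilon)\delta_0+\varepsilon\omega$. For $v\in[1,2]^k$, take $\zeta_i=\delta_{-v_i}-\omega$ for $i\le k$ and $\zeta_i=\delta_0$ for $i>k$.

Each $\xi\in\mathcal Z$ has the form $a\delta_0+\xi'$, where $\xi'$ has mass zero and is supported in $(-\infty,-1]$, and $|a|+\|\xi'\|\le C$. The Jordan decomposition of $\xi'*K_0$ gives

$$\xi*K_0=aK_0+a'(K_+-K_-),\qquad K_\pm\in\mathcal K,\quad|a'|\le C.$$

The form in (A.9) is a homogeneous polynomial of degree $m$ in $K$. For such polynomials in three variables, the supremum on the simplex is a norm, and all norms on this finite-dimensional space are equivalent. Hence (A.9) also holds for $K=\xi*K_0$, after its right side is multiplied by $C$.

Since $\psi$ has mass zero and is supported in $B_\gamma$, we have $\|\psi*\omega\|\le4\gamma$. Therefore

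$$\|\psi*\zeta_i^r-\tau_{-rv_i}\psi\|\le C\gamma\qquad(i\le k,\ r\le n).$$

For $x\in[-1,1]^k$, let $\Psi(\xi_1,\dots,\xi_m)$ be $\Lambda_s$ evaluated at $\tau_{x_i+nv_i}\psi*K_0*\xi_i$ for $i\le k$ and at $K_0*\xi_i$ for $i>k$. Lemma 1 yields

$$|\Lambda_s(\tau_{x_1}\psi*K_0,\dots,\tau_{x_k}\psi*K_0,K_0,\dots,K_0)|\le C\sum_{r=1}^nq(x+rv;\psi)+C\gamma.$$

Average over $v\in[1,2]^k$. The right side becomes at most $C\{\bar q(\psi)+\gamma\}$, where $\bar q(\psi)$ is now the integral of $q(z;\psi)$ over $[0,2n+1]^k$.

*Step 4: the contradiction.* Again $\bar q$ is the diagonal of a symmetric $k$-linear form of norm at most $C$. Lemma 2 supplies $\psi$ and $s$ with $\bar q(\psi)\le C\gamma$ and $\|f_i^{(s)}*\psi-f_i^{(s)}\|\le\gamma$. Integrating over $x$ against $\prod_if_i^{(s)}(x_i)$ gives

$$|\Lambda(f_1*M_0,\dots,f_k*M_0,M_0,\dots,M_0)|\le C\gamma,\qquad M_0=\mu_\varepsilon*K_0^{(1/s)}.$$

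Since $\|M_0-\mu\|\le2\varepsilon+\|\mu_\varepsilon-\mu\|$, the left side is at least $c/2$ by (A.7). This is impossible for small $\gamma$. □

**Proof of Theorem 3.** Let $\beta$ be a unit vector, and put $\rho=\beta_1$, $U=\beta^{\mathrm T}X$ and $\pi_L=P(X_1>L)$. Let $\Phi$ be the standard normal law, and define

$$\Delta=\mathcal L(U\mid X_1>L)-\mathcal L(U\mid X_1<-L).$$

For $y=\pm1$, we have $P(U\in\cdot\,,Y=y)=(\Phi+y\pi_L\Delta)/2$.

If $Y_1\ne Y_2$, the response ball contains both values and contributes nothing. If $Y_1=Y_2=y$, the ball is $\{y\}$, and $(\theta-\mu\otimes\nu)(I\times\{y\})=y\pi_L\Delta(I)/2$. Summing over $y$ gives

$$b_L(\rho):=\frac8{\pi_L^2}\mathrm{BCov}^2(U,Y)=\iint\Delta\{\bar B(u_1,u_2)\}^2\,d(\Phi\otimes\Phi+\pi_L^2\,\Delta\otimes\Delta).$$

The contribution of $\pi_L^2\,\Delta\otimes\Delta$ is at most $4\pi_L^2$ in absolute value.

Let $L\to\infty$. If $\rho=1/L$, the two conditional laws converge weakly to $N(1,1)$ and $N(-1,1)$. These laws give different masses to every bounded nondegenerate interval not centered at zero. By bounded convergence, $b_L(1/L)$ has a positive limit.

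If instead $|\rho|L\to\infty$, then $|\rho X_1|\ge|\rho|L$ under both conditional laws. Thus $\Delta(I)\to0$ for every bounded interval $I$, and $b_L(\rho)\to0$. Taking $\rho=1$ proves the last assertion. Arguing by subsequences, we also obtain $C_0$ and $L_0\ge C_0$ such that

$$\sup_{|\rho|\ge C_0/L}b_L(\rho)\le\tfrac12b_L(1/L),\qquad b_L(1/L)>0\qquad(L\ge L_0).$$

This proves the population assertion.

The squared empirical ball covariance is a V-statistic. Its kernel is a fixed linear combination of indicators of sets defined by finitely many quadratic inequalities in $\beta$ and conditions on the responses. These sets form Vapnik–Chervonenkis classes. U-statistics indexed by such a class converge uniformly and almost surely to their means (Arcones and Giné, 1993), and the difference between the V-statistic and the U-statistic tends to zero uniformly. By scale invariance we may normalize $\hat\beta$ to unit length. The preceding gap then gives the empirical assertion. □

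**Proof of Proposition 1.** Scale invariance is immediate for $D_{\sup}$, and follows by a change of variable in $t$ for $D_{\log}$. Positivity under dependence holds because rectangles determine $\sigma$, and because the Gaussian kernel has a positive Fourier transform.

Both $D_{\sup}$ and $E_t^{1/2}$ are seminorms of $\sigma$ that are invariant under translation of the index. Adding independent noise replaces $\sigma$ by an average of its translates, so it increases neither. In $\mathcal M$ with $d=1$, every index is a multiple of the true index plus independent noise. Fisher consistency follows from invariance under scaling and sign change, and from vanishing under independence.

A contamination of mass $\delta$ changes $\theta$, $\mu$ and $\nu$ by at most $2\delta$ each, and hence changes $\sigma$ by at most $6\delta$.

Finally, use Frullani's identity

$$-\log r=\int_0^\infty(e^{-tr^2}-e^{-t})\,\frac{dt}{2t}.$$

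The integrand has constant sign in $t$, and $|\log|u-u'||$ is integrable under the stated assumptions, so Fubini's theorem applies. The term $e^{-t}$ contributes nothing because the response marginal of $\sigma$ is zero. □
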